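# Hermite density estimation on ℝ with free centres and scale: oracle inequalities for $\mathbb L^p$-risks

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive Hermite estimator of Belomestny, Comte and Genon-Catalot competes, in $\mathbb L^2$ and for bounded densities, with the expansions on one fixed basis. We construct an estimator that competes with all sums of Hermite expansions having arbitrary centres and an arbitrary common scale $\sigma$. For total dimension $m$, the variance term is $\sqrt m/(\sigma n)$, so that the search for the centres and the scale costs only a numerical factor. The density is only assumed to be square integrable. We then prove an oracle inequality without remainder for every $\mathbb L^p$-risk, $1\le p<\infty$. As applications, we determine, and attain adaptively, the minimax rates for $m$-component Gaussian location mixtures and for $\mathbb L^p$ classes of Sobolev-Hermite type.

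## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R$. We write $\|\cdot\|_p$ for the norm of $\mathbb L^p(\mathbb R)$ and $\|\cdot\|=\|\cdot\|_2$. Let $(h_j)_{j\ge0}$ be the orthonormal Hermite functions, $S_m=\mathrm{span}(h_0,\dots,h_{m-1})$, $f_m$ the projection of $f$ on $S_m$ and $\hat f_m$ its empirical version. Theorem 1 of Belomestny, Comte and Genon-Catalot (2019), hereafter BCG, provides a data-driven dimension $\hat m$ such that
$$
\mathbb E\|\hat f_{\hat m}-f\|^2\le4\inf_{m\le m_n}\Big(\|f-f_m\|^2+\kappa\frac{V_m}n\Big)+\frac{C'}n,\qquad V_m=\sum_{j<m}\mathbb Eh_j^2(X_1),\tag{1}
$$
when $f$ is bounded, and bounded away from zero on some interval. The notable feature of (1) is that $V_m$ has order $\sqrt m$ rather than $m$. BCG prove this under a moment condition, which was weakened by Comte and Genon-Catalot (2018) and removed by Comte and Lacour (2023). Lower bounds and derivatives are treated in Comte et al. (2020), and aggregation in Brenner Miguel and Johannes (2020).

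These works use a fixed basis and the $\mathbb L^2$-risk. Fixing the basis has a cost. For the Cauchy density, the right-hand side of (1) is at least of order $n^{-3/4}$, whereas the sine cardinal estimator attains $\log n/n$. As for $\mathbb L^p$-risks, BCG leave them open in their conclusion.

In this paper we lift both restrictions. We replace the spaces $S_m$ by all sums of Hermite expansions with arbitrary centres and an arbitrary common scale. We show that the variance term is still governed by the square root of the total dimension, with no logarithmic factor and no bound on the parameters. We do so in every $\mathbb L^p$, $1\le p<\infty$, assuming only that $f\in\mathbb L^p$.

General selection theorems do not give this directly. Lerasle (2012) obtains a leading constant tending to one, under a condition that forces the oracle risk to exceed $(\log n)^\gamma/n$ for some $\gamma>1$. The remainder in Lerasle et al. (2016) grows with the number of candidates. Bounds based on metric dimension (Birgé 2014) involve $m$ instead of $\sqrt m$. For kernel estimators, the $\mathbb L^p$ oracle inequalities of Goldenshluger and Lepski (2011) require a bounded density when $p\ge2$ and use a worst-case variance term when $p<2$. Those of Goldenshluger and Lepski (2014) adapt to the tails of $f$, at the price of logarithmic factors.

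Section 2 describes the models and gives the $\mathbb L^2$ result. Section 3 deals with $\mathbb L^p$-risks. Rates and lower bounds are given in Sect. 4. Section 5 concludes, and Sect. 6 contains the proofs.

## 2 Hermite estimators with free centres and scale

### 2.1 The models

Let $S_m(\mu,\sigma)=\{t((\cdot-\mu)/\sigma):t\in S_m\}$. We denote by $\mathcal H(m,\sigma)$ the set of all sums
$$
g=g_1+\dots+g_r,\qquad g_i\in S_{m_i}(\mu_i,\sigma),\quad \mu_i\in\mathbb R,\quad m_1+\dots+m_r\le m,
$$
and we set
$$
\mathcal H=\bigcup_{m\ge1,\ \sigma>0}\mathcal H(m,\sigma),\qquad D(g)=\inf\{\sqrt m/\sigma:\ g\in\mathcal H(m,\sigma)\}.
$$
The set $\mathcal H(m,1)$ contains $S_m$ and all its translates. It also contains every linear combination of $m$ Gaussian densities of variance one.

Instead of covering these sets by nets, we use the following property of their differences.

**Proposition 1** *There is a numerical constant $B\ge1$ such that, for $1\le p\le\infty$ and $g_1,g_2\in\mathcal H$,*
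$$
\|(g_1-g_2)'\|_p\le B\,\big(D(g_1)\vee D(g_2)\big)\,\|g_1-g_2\|_p.\tag{2}
$$

For equal scales, this is the Bernstein inequality of Erdélyi (2006). Selecting the scale requires comparing a long expansion at a coarse scale with a short one at a fine scale. In (2), the larger dimension is never paired with the smaller scale.

### 2.2 Model selection

For $g\in\mathcal H$, let
$$
\Gamma(g)=\|g\|^2-\frac2n\sum_{i=1}^ng(X_i)+\kappa\frac{D(g)}n .
$$
We have $\inf\Gamma\le\Gamma(0)=0$. For $\kappa$ as in Theorem 1, the proof shows that this infimum is almost surely finite. Since it need not be attained, we take any $\tilde f\in\mathcal H$ such that
$$
\Gamma(\tilde f)\le(1-1/n)\inf_{\mathcal H}\Gamma .
$$
Here and in Sect. 3, separability allows the infima to be restricted to countable sets, so the estimators can be chosen measurable.

**Theorem 1** *There are numerical constants $\kappa_0\ge1$ and $C$ such that, for all $\kappa\ge\kappa_0$, all $n\ge1$ and every density $f\in\mathbb L^2(\mathbb R)$,*
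$$
\mathbb E\|\tilde f-f\|^2\le\inf_{g\in\mathcal H}\Big\{\Big(1+\frac{\kappa_0}\kappa\Big)\|f-g\|^2+3\kappa\frac{D(g)}n\Big\}+C\kappa\frac{\|f\|^2}n\tag{3}
$$
*and*
$$
\mathbb E\|\tilde f-f\|^2\le C\kappa\inf_{m\ge1,\ \sigma>0}\Big\{\inf_{g\in\mathcal H(m,\sigma)}\|f-g\|^2+\frac{\sqrt m}{\sigma n}\Big\}.\tag{4}
$$

Inequality (4) has no remainder, and its constant does not depend on $f$.

A bound of the form (1) is a special case. By the asymptotic formula for Hermite functions (BCG, (26)–(28)), $h_j^2(x)+h_{j+1}^2(x)\sim\sqrt2/(\pi\sqrt j)$ for each $x$. Fatou's lemma gives $\liminf V_m/\sqrt m\ge\sqrt2/\pi$ for every density, hence $\sqrt m\le3V_m+C(f)$. Taking $g=f_m$ in (3), we obtain, for every density $f\in\mathbb L^2$,
$$
\mathbb E\|\tilde f-f\|^2\le\inf_{m\ge1}\Big(2\|f-f_m\|^2+9\kappa\frac{V_m}n\Big)+\frac{C'(f,\kappa)}n .
$$
The remainder depends on $f$ through a lower bound on $V_m$, as it does in the proof of (1).

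## 3 Estimators for the $\mathbb L^p$-risk

Fix $1\le p<\infty$. For $k\in\mathbb Z$, let $\mathcal I_k$ be the partition of $\mathbb R$ into dyadic intervals of length $2^{-k}$, and let $T_k$ be the operator that averages a function on each of them. Let $N_I$ be the number of observations in $I$, and $n_I=\mathbb EN_I$. The histogram $\hat H_k=2^kn^{-1}\sum_{I\in\mathcal I_k}N_I\mathbf 1_I$ estimates $T_kf$. Put $a(x)=x$ for $x\le1$ and $a(x)=x^{p/2}$ for $x\ge1$, and define
$$
\Psi_k^p=\frac{2^{k(p-1)}}{n^p}\sum_{I\in\mathcal I_k}a(n_I),\qquad \hat\Psi_k^p=\frac{2^{k(p-1)}}{n^p}\sum_{I\in\mathcal I_k}N_I^{p/2}.
$$
The quantity $\Psi_k$ plays the role of a standard deviation. With $\varepsilon=2^k/n$,
$$
\Psi_k^p=\varepsilon^p\int a\big(T_kf(x)/\varepsilon\big)\,dx.\tag{5}
$$
In particular, $\Psi_k^2=\hat\Psi_k^2=2^k/n$ when $p=2$.

Let $\mathcal H_k=\{g\in\mathcal H:2BD(g)\le2^k\}$. For $k\in\mathbb Z$ and $g\in\mathcal H_k$, set
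$$
\Gamma_p(g,k)=\sup_{l\ge k}\big(\|T_lg-\hat H_l\|_p-\kappa\hat\Psi_l\big)_++\kappa\hat\Psi_k .
$$
This criterion combines minimum distance estimation (Devroye and Lugosi 2001) with the comparison scheme of Goldenshluger and Lepski (2011). If $\inf\Gamma_p>0$, we choose $(\tilde f_p,\hat k)$ with $\Gamma_p(\tilde f_p,\hat k)\le2\inf\Gamma_p$. Otherwise we set $\tilde f_p=0$.

**Theorem 2** *For $1\le p<\infty$, there is $\kappa(p)\ge1$ such that, for $\kappa\ge\kappa(p)$, all $n\ge1$ and every density $f\in\mathbb L^p(\mathbb R)$,*
$$
\big(\mathbb E\|\tilde f_p-f\|_p^p\big)^{1/p}\le C\inf_{k\in\mathbb Z}\Big\{\inf_{g\in\mathcal H,\ D(g)\le2^k}\|f-g\|_p+\Psi_k\Big\},
$$
*where $C$ depends only on $p$ and $\kappa$.*

For $p=1$, this holds for every density.

The proofs of Theorems 1 and 2 use the structure of $\mathcal H$ only through (2). They therefore apply to every subfamily containing $0$, with the infima restricted accordingly. For $\bigcup_mS_m$, the minimizer of $\Gamma$ is the ordinary Hermite projection estimator selected with the penalty $\kappa\sqrt m/n$. By Step 1 in Sect. 6.1, the theorems also hold for sums whose terms have different scales $\sigma_i\ge\sigma_0$, with $\sigma_0$ fixed in advance and $D(g)=\sqrt m/\sigma_0$.

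## 4 Rates of convergence and discussion

In this section $\kappa$ is fixed, and the constants may depend on it.

### 4.1 Comparison with the sine cardinal estimator

**Proposition 2** *Let $1\le p<\infty$. Every real function of $\mathbb L^p$ that is entire of exponential type at most $\lambda$ is a limit in $\mathbb L^p$ of functions $g\in\mathcal H$ with $D(g)\le3\lambda$.*

Let $f^*(\xi)=\int e^{i\xi x}f(x)dx$. By (4) and Proposition 2, every density in $\mathbb L^2$ satisfies
$$
\mathbb E\|\tilde f-f\|^2\le C\inf_{\lambda>0}\Big(\int_{|\xi|>\lambda}|f^*(\xi)|^2d\xi+\frac\lambda n\Big).\tag{6}
$$
One estimator thus achieves, up to constants, both the Hermite bound and the sine cardinal bound of BCG (their Theorems 1 and 2). It attains the rate $n^{-2s/(2s+1)}$ on ordinary Sobolev balls, without any tail condition.

For the Cauchy density, (6) gives the rate $\log n/n$. On the other hand, $|h_j(x)|\le Ce^{-cx^2}$ for $x^2>4j+2$ (BCG, Sect. 7.1). The region $|x|>2\sqrt m$ then shows that $\|f-f_m\|^2\gtrsim m^{-3/2}$. As $V_m\gtrsim\sqrt m$, the infimum in (1) is at least of order $n^{-3/4}$.

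### 4.2 Rates for Gaussian mixtures

For $1\le m\le\infty$, let $\mathcal F(m,\sigma)$ be the class of mixtures of the laws $\mathcal N(\mu,\sigma^2)$, $\mu\in\mathbb R$, whose mixing distribution has at most $m$ support points.

**Proposition 3** *For all $n\ge2$, $1\le m\le\infty$ and $\sigma>0$,*
$$
c\,\frac{\sqrt{m\wedge\log n}}{\sigma n}\le\inf_{\hat f}\sup_{f\in\mathcal F(m,\sigma)}\mathbb E\|\hat f-f\|^2\le\sup_{f\in\mathcal F(m,\sigma)}\mathbb E\|\tilde f-f\|^2\le C\,\frac{\sqrt{m\wedge\log n}}{\sigma n},
$$
*where $c,C>0$ do not depend on $n$, $m$ or $\sigma$.*

The minimax rate for $m=\infty$ is due to Kim (2014). The estimator $\tilde f$ uses neither $m$ nor $\sigma$, and the means need not be bounded or separated. For a single Gaussian density, the rate $\sqrt{\log n}/n$ of Proposition 7 in BCG becomes $1/n$.

### 4.3 Sobolev-Hermite regularity in $\mathbb L^p$

Sobolev-Hermite regularity of order $s$ combines smoothness of order $s$ with integrability against the weight $|x|^s$ (BCG, Sect. 4.1). Accordingly, with $d=\lfloor s\rfloor+1$ and $\Delta_hf=f(\cdot+h)-f$, let $W_p^s(L)$ be the class of densities such that
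$$
\|f\|_p\le L,\qquad \||x|^sf\|_p\le L,\qquad \|\Delta_h^df\|_p\le L|h|^s\quad(h\in\mathbb R).
$$
The densities of any ball of the space $W^s$ of BCG lie in some $W_2^s(L)$. Set
$$
\theta=\min\Big\{\frac12,\ \max\Big(1-\frac1p,\ \frac{sp}{sp+1}\Big)\Big\},\qquad
r_n=\begin{cases}\big((\log n)^s/n\big)^{s/(2s+1)}&\text{if }p<2\text{ and }sp=1,\\ n^{-s\theta/(s+\theta)}&\text{otherwise.}\end{cases}
$$

**Proposition 4** *Let $1\le p<\infty$ and $s>0$, and let $L$ be such that $W_p^s(L/2)$ is not empty. There are $c,C>0$ such that, for $n$ large enough,*
$$
c\,r_n^p\le\inf_{\hat f}\sup_{f\in W_p^s(L)}\mathbb E\|\hat f-f\|_p^p\le\sup_{f\in W_p^s(L)}\mathbb E\|\tilde f_p-f\|_p^p\le C\,r_n^p .
$$

Thus $\tilde f_p$ adapts to $s$ and $L$ without loss in the rate, including at the boundary $sp=1$. Without the weight condition, the minimax exponent corresponds to $\theta=\min(1/2,1-1/p)$ (see Goldenshluger and Lepski 2011, Sect. 3). The two notions of regularity therefore give the same rate for $p\ge2$, and different rates when $p<2$ and $s>1-1/p$. For related effects of tail conditions, see Goldenshluger and Lepski (2014, Sect. 4) and, for the Hellinger loss, Sart (2024).

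## 5 Concluding remarks

The square root of the dimension continues to govern the variance when the centres and the scale are chosen from the data, and when $\mathbb L^2$ is replaced by $\mathbb L^p$. Two limitations should be noted. We have not evaluated the numerical constants, and we do not claim that they improve on those known for the nested spaces $S_m$ alone. Moreover, minimization over the whole of $\mathcal H$ is not a convex problem, so the low complexity of the fixed-basis estimator is not established for $\tilde f$.

## 6 Proofs

We denote by $\phi_t$ the density of $\mathcal N(0,t)$. The constants $c,C$ may change from line to line.

### 6.1 Proof of Proposition 1

All constants in this subsection are numerical. Fix a real Schwartz function $v$ with $v^*=1$ on $[-1,1]$ and $v^*=0$ outside $(-2,2)$. Put $v_\lambda=\lambda v(\lambda\,\cdot)$ and
$$
E_\lambda(u)=\|u-v_\lambda\star u\|_p+\lambda^{-1}\|(u-v_\lambda\star u)'\|_p .
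$$
Then
$$
\|u'\|_p\le\lambda\big(\|v'\|_1\|u\|_p+E_\lambda(u)\big).\tag{7}
$$
We also have, for $\omega\in\mathbb R$,
$$
E_\lambda(\phi_t\star u)\le Ce^{-t\lambda^2/4}\|u\|_p\quad\text{if }t\lambda^2\ge1,\tag{8}
$$
$$
e^{i\omega\cdot}v_\lambda=q\star\phi_t\quad\text{for some }q\text{ with }\|q\|_1\le Ce^{t(|\omega|+2\lambda)^2}.\tag{9}
$$
To check these bounds, reduce to $\lambda=1$ by dilation. Then apply $\|q\|_1\le C(\|q^*\|+\|(q^*)'\|)$ to the multipliers $\xi^j(1-v^*(\xi))e^{-t\xi^2/2}$, $j=0,1$, and $v^*(\xi+\omega)e^{t\xi^2/2}$.

The next lemma uses the classical device of testing a function against another one with the same sign changes. Sign counts are also used to control Gaussian sums in the preprint *Sharp Gaussian approximation on the line* (2026).

**Lemma 1** *Let $N\ge1$ be an integer.*

(i) *If $\rho$ is a real linear combination of Gaussian densities with at most $N$ sign changes, then $\|\phi_{1/N}\star\rho\|_p\le C^N\|v_{2N}\star\rho\|_p$.*

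(ii) *If $\rho$ is a linear combination of at most $N$ Dirac masses and $\omega\in\mathbb R$, then $\|\phi_{1/N}\star\rho\|_p\le C^Ne^{|\omega|}\|(e^{i\omega\cdot}v_{2N})\star\rho\|_p$.*

*Proof.* Let $F(z)=e^{-i\omega z}\phi_{1/N}(z)$. Given distinct reals $y_1,\dots,y_r$ with $0\le r\le N$, set
$$
\Pi(z)=\prod_{j=1}^r\frac{z-y_j}{1+|y_j|},\qquad b(z)=\frac{\cosh2-\cos z}{4+z^2}.
$$
The function $b$ is entire of exponential type one and positive on $\mathbb R$. On the strip $|\mathrm{Im}\,z|\le1$, it satisfies $|b(z)|\asymp(1+|z|)^{-2}$. Hence $G=F/b^{N+1}$ is analytic on this strip and, with $x=\mathrm{Re}\,z$,
$$
|G(z)|\le C^Ne^{|\omega|}(2+|x|)^{2N+2}e^{-Nx^2/2}.
$$
Let $Q$ be the Lagrange interpolant of $G$ at the points $y_j$, with $Q=0$ if $r=0$. Hermite's remainder formula gives, for real $y$,
$$
G(y)-Q(y)=\frac{\Pi(y)}{2\pi i}\oint\frac{G(z)\,dz}{\Pi(z)(z-y)},
$$
where the integral is over the boundary of the strip. On this boundary $|z-y|\ge1$ and $1+|y_j|\le(2+|x|)|z-y_j|$, so that $|\Pi(z)|\ge(2+|x|)^{-N}$. Since $\int(2+|x|)^{3N+2}e^{-Nx^2/2}dx\le C^N$, we get $|G-Q|\le M|\Pi|$ on $\mathbb R$, with $M=C^Ne^{|\omega|}$.

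Put $\psi_0=Qb^{N+1}$ and $\psi_1=M\Pi b^{N+1}$. Using $|\Pi(y)|\le(1+|y|)^N$, we obtain on $\mathbb R$
$$
|F-\psi_0|\le|\psi_1|,\qquad |\psi_0(y)|+|\psi_1(y)|\le\frac{C^Ne^{|\omega|}}{1+y^2},\tag{10}
$$
uniformly in the points $y_j$. Both functions have exponential type at most $N+1\le2N$. By the Paley–Wiener theorem, $\psi_i=\psi_i\star v_{2N}$.

(i) Fix $x\in\mathbb R$. Take $\omega=0$, and let the $y_j$ be the sign changes of $y\mapsto\rho(x-y)$. Then $\psi_1(y)\rho(x-y)$ has constant sign, so (10) gives
$$
|F\star\rho(x)|\le|\psi_0\star\rho(x)|+|\psi_1\star\rho(x)|\le C^N\int\frac{|v_{2N}\star\rho(x-y)|}{1+y^2}\,dy .
$$
Young's inequality proves (i).

(ii) Fix $x$, and let the points $x-y_j$ be the atoms of $\rho$. The functions $\phi_{1/N}$ and $e^{i\omega\cdot}\psi_0$ agree at the $y_j$. Therefore
$$
\phi_{1/N}\star\rho(x)=(e^{i\omega\cdot}\psi_0)\star(e^{i\omega\cdot}v_{2N})\star\rho(x),
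$$
and we conclude in the same way. □

The space $S_m(\mu,\sigma)$ is spanned by the derivatives of order less than $m$ of $\phi_{\sigma^2}(\cdot-\mu)$. Using finite differences, each of its elements is a limit, in the Schwartz space, of combinations of $m$ translates of $\phi_{\sigma^2}$. It is therefore enough to treat combinations of Gaussian densities.

*Step 1.* We show that there is $A\ge2$ with the following property. If $g$ is a combination of $m$ Gaussian densities of variances at least $\sigma^2$, then
$$
E_\lambda(g)\le e^{-\sigma^2\lambda^2/24}\|g\|_p\qquad\text{for }\lambda\ge A\sqrt m/\sigma.\tag{11}
$$
By (7), this implies $\|g'\|_p\le C\sqrt m\,\sigma^{-1}\|g\|_p$.

A nonzero combination of $m$ Gaussian densities with distinct variances has at most $2m-2$ real zeros (Kalai et al. 2010, Proposition 7 of the full version). Sign changes persist under small perturbations. Hence any combination of $m$ Gaussian densities has at most $2m-2$ sign changes.

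Let $N=2m$, and rescale so that $\sigma^2=3/N$. Then $g=\phi_{2/N}\star\rho$, where $\rho$ is again a combination of $m$ Gaussian densities. By Lemma 1(i) and (9), the function $u=\phi_{1/N}\star\rho$ satisfies $\|u\|_p\le C^m\|g\|_p$. Since $g=\phi_{\sigma^2/3}\star u$, (8) gives $E_\lambda(g)\le C^me^{-\sigma^2\lambda^2/12}\|g\|_p$. This yields (11) for $A$ large enough.

*Step 2.* For $i=1,2$, let $g_i$ be a combination of $m_i$ translates of $\phi_{\sigma_i^2}$, with $\sigma_1\ge\sigma_2$. Put $g=g_1-g_2$ and $D=\max_i\sqrt{m_i}/\sigma_i$. Let $K\ge1$ be a numerical constant, chosen below. If $\sigma_1\le K\sigma_2$, then $\sqrt{m_1+m_2}/\sigma_2\le(K+1)D$, and Step 1 gives the result.

Suppose that $\sigma_1>K\sigma_2$. Let $N=\lceil A^2\sigma_2^2D^2\rceil\ge m_2$, which is invariant under dilation, and rescale so that $\sigma_2^2=2/N$. Then $AD\le N\le2AD$. Write $g_2=\phi_{2/N}\star\rho$ with $\rho$ atomic, and set $u=\phi_{1/N}\star\rho$.

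By (9), $e^{6iN\cdot}v_{2N}=q\star\phi_{2/N}$ with $\|q\|_1\le C^N$. The transform $q^*$ vanishes on $[-2N,2N]$, so $q\star v_N=0$. Lemma 1(ii), followed by (11) applied to $g_1$, gives
$$
\|u\|_p\le C^N\|q\star g_2\|_p=C^N\|q\star(g_1-v_N\star g_1-g)\|_p\le C_1^N\big(e^{-K^2N/12}\|g_1\|_p+\|g\|_p\big),
$$
where $C_1\ge1$ does not depend on $K$. Choose $K$ so that $C_1e^{-K^2/12}\le1/2$. Since $\|g_1\|_p\le\|g\|_p+\|u\|_p$, we deduce
$$
\|u\|_p\le3C_1^N\|g\|_p,\qquad\|g_1\|_p\le4C_1^N\|g\|_p .
$$
Finally, let $\lambda=A'N$ with $A'\ge1$. Apply (11) to $g_1$ and (8) to $g_2=\phi_{1/N}\star u$. For $A'$ large enough,
$$
E_\lambda(g)\le e^{-A'^2N/12}\|g_1\|_p+Ce^{-A'^2N/4}\|u\|_p\le\|g\|_p .
$$
As $\lambda\le2AA'D$, (7) proves (2). □

### 6.2 Auxiliary results on histograms

In this subsection, constants depend only on $p$ and on the moment order $q$. Put
$$
\beta=1-\frac1p,\qquad\gamma=\beta\wedge\frac12,\qquad U_k=\sum_{I\in\mathcal I_k}a(n_I),\qquad M_k=\max_{I\in\mathcal I_k}(1\vee n_I)^{p/2}.
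$$
Thus $\Psi_k=2^{k\beta}n^{-1}U_k^{1/p}$. We have
$$
\sqrt n\le U_k\le n^p,\qquad M_k\le U_k,\qquad 2^\gamma\Psi_k\le\Psi_{k+1}\le2\Psi_k.\tag{12}
$$
The first bounds follow from $x/\sqrt n\le a(x)\le xn^{p-1}$ on $[0,n]$. The second follows from $U_k\ge1$ and the definition of $a$. For the third, $U_{k+1}\le2U_k$ because $a$ is increasing. If $p\le2$, then $a$ is concave and $U_{k+1}\ge U_k$. If $p\ge2$, then $a$ is convex and $a(x/2)\ge2^{-p/2}a(x)$, so that $U_{k+1}\ge2^{1-p/2}U_k$.

Moreover $\sum_In_I^p\le M_kU_k\le U_k^2$, which gives
$$
2^{k\beta}\|T_kf\|_p\le n\Psi_k^2.\tag{13}
$$

The operator $T_k$ is a contraction of $\mathbb L^p$, and $\|t-T_kt\|_p\le2^{-k}\|t'\|_p$. Proposition 1 therefore yields
$$
\|g_1-g_2\|_p\le2\|T_k(g_1-g_2)\|_p\qquad(g_1,g_2\in\mathcal H_k).\tag{14}
$$
Taking $g_2=0$, we deduce
$$
\|f\|_p\le3\|f-g\|_p+2\|T_kf\|_p\qquad(g\in\mathcal H_k).\tag{15}
$$

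Let $\xi_l=\|\hat H_l-T_lf\|_p$, which is nondecreasing in $l$, and let $\zeta_k=\sup_{l\ge k}(\xi_l-\kappa(p)\hat\Psi_l)_+$.

**Lemma 2** *For $\kappa(p)$ large enough and every density $f\in\mathbb L^p$:*

(i) *$\mathbb E\zeta_k^p\le C\|f\|_p^p$ for all $k\in\mathbb Z$;*

(ii) *$\mathbb E\zeta_k^p\le C\Psi_k^p$ whenever $2^{k\beta}\|f\|_p\le4n\Psi_k^2$.*

*Proof. Step 1: moment bounds.* For $I\in\mathcal I_l$, consider the three families
$$
Y_I=(N_I-n_I)_+^p,\qquad Y_I=(n_I-N_I)_+^p,\qquad Y_I=N_I^{p/2}.
$$
The usual binomial moment bounds give $\mathbb EY_I^q\le Cn_I$ if $n_I\le1$, and $\mathbb EY_I^q\le Cn_I^{pq/2}$ otherwise. Hence $\mathbb EY_I^q\le Ca(n_I)M_l^{q-1}$ for $q\ge1$.

Also $\mathbb EN_I^{p/2}\ge c\,a(n_I)$. Indeed, $\mathbb P(N_I\ge1)\ge n_I/2$ if $n_I\le1$, and $\mathbb P(N_I\ge n_I/2)\ge1/8$ otherwise, by the Paley–Zygmund inequality. Thus
$$
\mathbb E\xi_l^p\le C_0\Psi_l^p,\qquad c_0\Psi_l^p\le\mathbb E\hat\Psi_l^p\le C_0\Psi_l^p.\tag{16}
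$$

Multinomial counts are negatively associated. So is each of the three families, being obtained from the counts by maps that are monotone in the same direction (Joag-Dev and Proschan 1983). Rosenthal's inequality holds for such families (Shao 2000). For $q\ge2$, it gives
$$
\mathbb E\Big|\sum_I(Y_I-\mathbb EY_I)\Big|^q\le C\Big(\sum_I\mathbb EY_I^2\Big)^{q/2}+C\sum_I\mathbb EY_I^q\le CU_l^q\eta_l^{q/2},\qquad\eta_l:=\frac{M_l}{U_l}\le1 .
$$

Take $\kappa(p)^pc_0\ge2C_0+1$. Let $l\le l'$ satisfy $\Psi_{l'}^p\le2\Psi_l^p$, and put $W=\xi_{l'}^p-\kappa(p)^p\hat\Psi_l^p$. Then $\mathbb EW\le-\Psi_l^p$, so
$$
\mathbb E\big(\xi_{l'}-\kappa(p)\hat\Psi_l\big)_+^p\le\mathbb EW_+\le\frac{\mathbb E|W-\mathbb EW|^q}{\Psi_l^{p(q-1)}}\le C\Psi_l^p(\eta_l\vee\eta_{l'})^{q/2}.\tag{17}
$$

*Step 2: the case $p=1$.* Assertion (i) follows from $\xi_l\le2$. For (ii), note that $\Psi_l$ and $\hat\Psi_l$ are nondecreasing and that $\eta_l\le\sqrt n/U_l\le\Psi_k/\Psi_l$. Split a finite range $k\le l\le l_{\max}$ into the blocks on which $2^j\Psi_k\le\Psi_l<2^{j+1}\Psi_k$. Apply (17), with $q=4$, to the endpoints of each nonempty block. The $j$th block contributes at most $C2^{-j}\Psi_k$. We sum over $j\ge0$ and let $l_{\max}\to\infty$.

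*Step 3: assertion (i) for $p>1$.* Let $K=\lfloor2p\rfloor+1$. Define $R(x)$ as the supremum of $N_I/n_I$ over the dyadic intervals $I\ni x$ with $N_I\ge K$, and as zero if there is none.

The dyadic intervals containing $x$ are nested. The union of those with $n_I<j/t$ therefore has expected count at most $j/t$. It contains at least $j$ observations with probability at most $(j/t)^j/j!\le(e/t)^j$. Summing over $j\ge K$ gives $\mathbb P(R(x)>t)\le2(e/t)^K$ for $t\ge2e$. Hence $\sup_x\mathbb ER(x)^{2p}\le C$.

Let $f^\#=\sup_lT_lf$ and $Z=\|f\|_p+\|Rf^\#\|_p$. The Cauchy–Schwarz inequality and the dyadic maximal inequality give
$$
\mathbb EZ^{2p}\le C\|f\|_p^{2p}.\tag{18}
$$
On the cells with $N_I\ge K$, we have $\hat H_l\le Rf^\#$. On the others, $N_I^p\le K^{p/2}N_I^{p/2}$. Therefore $\xi_l\le Z+\sqrt K\hat\Psi_l$. If $\kappa(p)\ge1+\sqrt K$, then for all $l$
$$
\xi_l-\kappa(p)\hat\Psi_l\le Z-\hat\Psi_l\le Z-2^{l\beta}/n.\tag{19}
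$$
Together with (18), this proves (i).

*Step 4: assertion (ii) for $p>1$.* By (12), $\Psi_k\le2^{k\beta}$. The hypothesis then implies $\|f\|_p\le4n\Psi_k$. Write $l=k+j$.

If $2^{j\beta}\ge n^3$, then $2^{l\beta}/n\ge n^2\Psi_k$. By (18) and (19), these levels together contribute at most
$$
\mathbb E(Z-n^2\Psi_k)_+^p\le\frac{\mathbb EZ^{2p}}{(n^2\Psi_k)^p}\le C\Psi_k^p .
$$

If $2^{j\beta}<n^3$, then $1/U_l\le n^{-1/2}\le2^{-j\beta/6}$. Hölder's inequality gives $n_I\le n2^{-l\beta}\|f\|_p$. Hence, by (12) and the hypothesis,
$$
\frac{\max_In_I}{U_l^{2/p}}\le\frac{2^{l\beta}\|f\|_p}{n\Psi_l^2}\le4\cdot2^{-j(2\gamma-\beta)} .
$$
As $2\gamma-\beta=\beta\wedge(1-\beta)>0$, we obtain $\eta_l\le C2^{-\delta j}$ for some $\delta=\delta(p)>0$. By (17) with $l'=l$, and (12), these levels contribute at most
$$
C\Psi_k^p\sum_{j\ge0}2^{jp-\delta jq/2}.
$$
The series converges for $q$ large enough. □

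### 6.3 Proof of Theorem 1

Take $p=2$, and choose $k_0$ with $\|f\|^2\le2^{k_0}<2\|f\|^2$. Lemma 2(ii) applies at $k_0$. With $\zeta=\xi_{k_0}+\zeta_{k_0}$, we thus have
$$
\mathbb E\zeta^2\le C\|f\|^2/n,\qquad \xi_l\le C\sqrt{2^l/n}+\zeta\quad\text{for all }l\in\mathbb Z .
$$

Let $\nu_n(t)=n^{-1}\sum_it(X_i)-\langle t,f\rangle$. Consider $t=g_1-g_2\ne0$ with $g_1,g_2\in\mathcal H$, and let $k$ be the least integer with $2^k\ge B(D(g_1)\vee D(g_2))$. The expansion
$$
t=T_kt+\sum_{l>k}(T_lt-T_{l-1}t)
$$
converges uniformly. By (2), $\|T_lt-T_{l-1}t\|\le\|t-T_{l-1}t\|\le2^{k-l+1}\|t\|$. If $u=T_lu$, then $|\nu_n(u)|=|\langle\hat H_l-T_lf,u\rangle|\le\xi_l\|u\|$. Hence $|\nu_n(t)|\le2\|t\|\sum_{j\ge0}2^{-j}\xi_{k+j}$. It follows that, simultaneously for all $g_1,g_2\in\mathcal H$,
$$
\nu_n^2(g_1-g_2)\le C_2\|g_1-g_2\|^2\Big(\frac{D(g_1)+D(g_2)}n+\zeta^2\Big),
$$
with a numerical constant $C_2\ge1$. Let $\kappa_0=6C_2$ and $\epsilon=2C_2/\kappa\le1/3$. Then
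$$
2|\nu_n(g_1-g_2)|\le\frac\epsilon2\|g_1-g_2\|^2+\kappa\frac{D(g_1)+D(g_2)}n+\kappa\zeta^2.\tag{20}
$$

Now $\Gamma(g)=\|g-f\|^2-\|f\|^2-2\nu_n(g)+\kappa D(g)/n$. Taking $g_2=0$ in (20) shows that $\Gamma$ is almost surely bounded below. For a fixed $g\in\mathcal H$, we have $\Gamma(\tilde f)\le\Gamma(g)-\Gamma(g)/n$. With (20), this gives
$$
(1-\epsilon)\|\tilde f-f\|^2\le(1+\epsilon)\|f-g\|^2+2\kappa\frac{D(g)}n+\kappa\zeta^2-\frac{\Gamma(g)}n .
$$
Since $\mathbb E\Gamma(g)\ge-\|f\|^2$ and $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$, taking expectations proves (3).

For $g\ne0$, apply (15) with the least $k$ such that $g\in\mathcal H_k$. Since $\|T_kf\|^2\le2^k$, we get $\|f\|^2\le C(\|f-g\|^2+D(g))$. This also holds for $g=0$. Inserting it in (3) gives (4). □

### 6.4 Proof of Theorem 2

Fix $k$ and $g\in\mathcal H_k$. The triangle inequality gives
$$
\Gamma_p(g,k)\le\|f-g\|_p+\zeta_k+\kappa\hat\Psi_k .
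$$
For any other admissible pair $(g_1,k_1)$, apply (14) at level $l=k\vee k_1$ and insert $\hat H_l$. This yields
$$
\|g-g_1\|_p\le4\big(\Gamma_p(g,k)+\Gamma_p(g_1,k_1)\big).
$$
Thus $\|\tilde f_p-g\|_p\le12\,\Gamma_p(g,k)$ when $\inf\Gamma_p>0$. The same bound holds when $\inf\Gamma_p=0$. Indeed, $\|\hat H_l\|_p\le\sqrt n\,\hat\Psi_l$ and (14) give $\|g_1\|_p\le2(1+\sqrt n)\Gamma_p(g_1,k_1)$, so every minimizing sequence tends to $0=\tilde f_p$.

Using (16), we obtain
$$
\mathbb E\|\tilde f_p-f\|_p^p\le C\big(\|f-g\|_p^p+\Psi_k^p+\mathbb E\zeta_k^p\big).
$$
If $\|f-g\|_p\ge\|f\|_p/6$, Lemma 2(i) bounds the last term by $C\|f-g\|_p^p$. Otherwise, (15) gives $\|f\|_p\le4\|T_kf\|_p$. By (13), Lemma 2(ii) then bounds it by $C\Psi_k^p$.

Finally, $D(g)\le2^k$ implies $g\in\mathcal H_{k+j}$ for $j=\lceil\log_2(2B)\rceil$, and $\Psi_{k+j}\le2^j\Psi_k$ by (12). □

### 6.5 Proof of Proposition 2

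Such a function $u$ is bounded and satisfies $\|u^{(m)}\|_\infty\le\lambda^m\|u\|_\infty$ (Nikol'skii 1975, Chap. 3). Let $Q_m$ be its Taylor polynomial of degree $m-1$ at zero, and let $\sigma=\sqrt m/(3\lambda)$. The function $Q_me^{-x^2/(2\sigma^2)}$ belongs to $S_m(0,\sigma)$. Since $|x|^me^{-x^2/(4\sigma^2)}\le(2m\sigma^2/e)^{m/2}$,
$$
\|(u-Q_m)e^{-x^2/(2\sigma^2)}\|_p\le C\sigma^{1/p}\|u\|_\infty\frac{\lambda^m}{m!}\Big(\frac{2m\sigma^2}e\Big)^{m/2}\le C\sigma^{1/p}\|u\|_\infty\Big(\frac{2e}9\Big)^{m/2}.
$$
This tends to zero as $m\to\infty$, while $ue^{-x^2/(2\sigma^2)}\to u$ in $\mathbb L^p$ by dominated convergence. □

### 6.6 Proof of Proposition 3

For finite $m$, we have $\mathcal F(m,\sigma)\subset\mathcal H(m,\sigma)$, and (4) gives the bound $C\sqrt m/(\sigma n)$. In all cases $|f^*(\xi)|\le e^{-\sigma^2\xi^2/2}$, and (6) with $\lambda=\sqrt{\log n}/\sigma$ gives $C\sqrt{\log n}/(\sigma n)$.

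For the lower bound, take $\sigma=1$ by scaling. The two hypotheses $\mathcal N(0,1)$ and $\mathcal N(n^{-1/2},1)$ give the bound $c/n$. As the classes increase with $m$, it remains to treat $m_0\le m\le c_1\log n$, with $m_0$ large and $c_1$ small.

Let $\mathbb H=\mathbb L^2(dx/\phi_1)$, whose norm dominates $\|\cdot\|$. The map $\Phi(z)=\phi_1(\cdot-z)$ is entire with values in $\mathbb H$, and $\|\Phi(z)\|_{\mathbb H}=e^{|z|^2/2}$. For $0<\tau\le1/2$, let $\ell_i$ be the Lagrange polynomials of the nodes $u_i=\tau i/\sqrt m$, $0\le i<m$. For real $y$,
$$
|\ell_i(\tau y)|\le\frac{m^{m-1}(1+|y|/\sqrt m)^{m-1}}{i!\,(m-1-i)!}\le(2e)^me^{\sqrt m|y|}.\tag{21}
$$
Hermite's remainder formula on the circle $|z|=2\sqrt m+\tau|y|$ gives
$$
\Big\|\Phi(\tau y)-\sum_i\ell_i(\tau y)\Phi(u_i)\Big\|_{\mathbb H}\le(1+|y|)\,\tau^me^{\sqrt m|y|+4m+y^2/4}.
$$
The integral of the right-hand side against $\phi_1(y)dy$ is at most $(C\tau)^m$. Fix a numerical $\tau$ for which this is at most $e^{-m}$.

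Let $\vartheta=\tau^2/(1+\tau^2)$ and $J=\lfloor\sqrt{\vartheta m}\rfloor$. For $1\le j\le J$, set
$$
w_j(u)=e^{j^2/(2\vartheta)}\phi_{\tau^2}(u)\sin(ju/\vartheta),\qquad\rho_j=\sum_i\Big(\int\ell_iw_j\Big)\delta_{u_i},\qquad g_j=\phi_1\star\rho_j .
$$
Then $|w_j|\le e^{m/2}\phi_{\tau^2}$, and a Gaussian computation gives
$$
e_j(x):=\phi_1\star w_j(x)=\phi_{1+\tau^2}(x)\sin(jx).
$$
Hence $\|g_j-e_j\|_{\mathbb H}\le e^{-m/2}$ and $\|g_j\|_{\mathbb H}\le C$. The measure $\rho_j$ has total mass $\int w_j=0$, and by (21) its weights are at most $C^m$ in absolute value.

Restricting to $[-\pi,\pi]$ shows that $\|\sum_jt_je_j\|^2\ge c\sum_jt_j^2$. For $m\ge m_0$, the same therefore holds for the $g_j$, with a smaller constant. For $\alpha\in\{-1,1\}^J$, define
$$
\Pi_\alpha=\frac12\delta_0+\frac1{2m}\sum_i\delta_{u_i}+\frac1{\sqrt n}\sum_j\alpha_j\rho_j,\qquad f_\alpha=\phi_1\star\Pi_\alpha .
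$$
For $c_1$ small, $JC^m/\sqrt n\le1/(2m)$. Then $\Pi_\alpha$ is a probability measure on the $m$ nodes and $f_\alpha\ge\phi_1/2$.

Neighbouring hypotheses have $\chi^2$-divergence at most $8\max_j\|g_j\|_{\mathbb H}^2/n\le C/n$. Moreover, $\|f_\alpha-f_{\alpha'}\|^2$ is at least $c/n$ times the Hamming distance between $\alpha$ and $\alpha'$. Assouad's lemma (Tsybakov 2009, Theorem 2.12), applied to the hypothesis closest to the estimator, gives the lower bound $cJ/n\ge c'\sqrt m/n$. □

### 6.7 Proof of Proposition 4

Constants may now depend on $s,p,L$. Let $D=2^k\asymp r_n^{-1/s}$ and $\varepsilon=D/n$. For $n$ large, $k\ge0$ and $\varepsilon\le1$. We call *critical* the case $p<2$, $sp=1$. In that case $r_n^p\asymp\varepsilon^{p/2}\sqrt{\log n}$, and otherwise $r_n\asymp\varepsilon^\theta$.

*Upper bound.* By Jackson's theorem (Nikol'skii 1975, Sect. 5.2), $f$ is within $CD^{-s}$ in $\mathbb L^p$ of an entire function of type $D/3$. In view of Proposition 2 and Theorem 2, it suffices to prove $\Psi_k\le Cr_n$.

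If $p\ge2$, then (5) and $f^{p/2}\le f+f^p$ give
$$
\Psi_k^p\le\varepsilon^{p-1}+\varepsilon^{p/2}\int f^{p/2}\le C\varepsilon^{p/2}.
$$

If $p<2$, then $a(x)=\min(x,x^{p/2})$. Thus $\Psi_k\le\varepsilon^\beta$, which settles the case $s\le\beta$. Suppose that $s>\beta$. As $k\ge0$, we have $\|(1+|x|)^sT_kf\|_p\le C$. Splitting (5) at $|x|=R\ge1$ and using Hölder's inequality, we obtain
$$
\Psi_k^p\le C\varepsilon^{p/2}\Big(\int_{-R}^R(1+|x|)^{-sp}dx\Big)^{1/2}+C\varepsilon^{p-1}R^{\beta-s}.
$$
If $sp>1$, let $R\to\infty$. Otherwise take $R=\varepsilon^{-p/(sp+1)}$. The bound is then $CR^{-sp}=C\varepsilon^{p\theta}$ for $sp<1$, and $C\varepsilon^{p/2}\sqrt{\log n}$ for $sp=1$.

*Lower bound.* Fix $\chi\in C_c^\infty((1/2,4))$ with $0\le\chi\le1$ and $\chi=1$ on $[1,2]$. We define a function $w$ and a set $U$ as follows.

- If $\theta=1/2$ and the case is not critical, $w=\chi$ and $U=[1,2]$.
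- If $\theta<1/2$, $w=\varepsilon\chi(\cdot/R)$ and $U=[R,2R]$, where $R=\varepsilon^{-p(1-\theta)}$. The definition of $\theta$ gives $\varepsilon R\le1$ and $\varepsilon R^{s+1/p}\le1$.
- In the critical case, $w=J^{-1/p}\sum_{j=1}^J8^{-2j/p}\chi(\cdot/8^j)$ and $U=\bigcup_{j=1}^J[8^j,2\cdot8^j]$. Here $J=\lfloor c\log n\rfloor$, with $c$ small enough that $J^{-1/p}8^{-2J/p}\ge\varepsilon$.

In each case, $w$ is constant and at least $\varepsilon$ on each component of $U$. Direct integration gives
$$
\|w\|_1+\|(1+|x|)^sw\|_p+\|w^{(d)}\|_p\le C,\qquad\int_U(\varepsilon w)^{p/2}\asymp r_n^p .
$$

Cover at least half of each component of $U$ by disjoint subintervals $I=[x_I,x_I+1/D)$, and let $w_I$ be the value of $w$ on $I$. Fix a nonzero $\psi\in C_c^\infty((0,1))$ with $\int\psi=0$ and $|\psi|\le1/2$. For signs $\alpha_I$, set
$$
e_\alpha=\sum_I\alpha_I\sqrt{\varepsilon w_I}\,\psi\big(D(\cdot-x_I)\big).
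$$
Then $|e_\alpha|\le w/2$, $\|e_\alpha\|_p\le CD^{-s}$ and $\|e_\alpha^{(d)}\|_p\le CD^{d-s}$. Consequently
$$
\|\Delta_h^de_\alpha\|_p\le CD^{-s}\min\big(1,|Dh|^d\big)\le C|h|^s ,
$$
and likewise $\|\Delta_h^dw\|_p\le C|h|^s$.

Take $f_0\in W_p^s(L/2)$. For a small fixed $\delta>0$, the densities
$$
f_\alpha=(1-\delta\|w\|_1)f_0+\delta(w+e_\alpha)
$$
belong to $W_p^s(L)$ and satisfy $f_\alpha\ge\delta w/2$. Changing one sign gives a $\chi^2$-divergence at most $C\varepsilon/D=C/n$. The loss $\|\cdot\|_p^p$ is additive over the intervals $I$, so Assouad's lemma gives
$$
\max_\alpha\mathbb E_{f_\alpha}\|\hat f-f_\alpha\|_p^p\ge c\sum_I\frac{(\varepsilon w_I)^{p/2}}D\ge c'r_n^p
$$
for every estimator $\hat f$. □
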